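# Linear Bellman Completeness in Most Directions Does Not Suffice for Exploration in Few Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to explore an MDP with horizon $H$ is layer by layer, using each batch of episodes to design policies that cover the next step. Golowich and Moitra pointed out that the usual analysis of this approach fails under linear Bellman completeness. We show that the approach itself fails if one keeps only the consequence of completeness that underlies their policy search, namely that policies from a known class can be evaluated by linear regression. With $d$-dimensional features and $H\le d^{c}$, any algorithm that uses at most $d^{c}$ rounds of interaction needs $d^{\Omega(\log H)}$ episodes to reach constant accuracy. This quasi-polynomial bound is tight: a divide-and-conquer algorithm matches it with $H+1$ rounds. The hard MDPs satisfy the identity defining linear Bellman completeness in all but a $1/d$ fraction of directions, and the lower bound cannot hold if the identity is required in every direction.

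## 1 Introduction

In online reinforcement learning (RL), an agent must gather its own data. When the state space is large it relies on function approximation. In the linear case, each state-action pair at step $h\in[H]$ has a known feature vector $\phi_h(x,a)\in\mathbb R^d$. A basic question is which properties of these features make exploration tractable, and by which methods.

**Completeness for values and for policies.** *Linear Bellman completeness* asks that, for every $\theta$, the Bellman backup of $x\mapsto\max_a\langle\theta,\phi_{h+1}(x,a)\rangle$ be linear in $\phi_h$. Under this assumption Golowich and Moitra [GM24a] gave a polynomial-time algorithm for a constant number of actions. Fan [Fan26] has since removed the restriction on the number of actions.

Both algorithms use policy search, and both rest on one structural fact [GM24a, Lemma 4.3]: if the next action is chosen by a greedy linear policy, then the expected next feature vector is a linear function of the current one. We call an MDP *$\Pi$-complete* if this holds for every policy in a known class $\Pi$. This is the linear case of the Bellman restricted closedness of [ZWB21].

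### 1.1 Exploration in few rounds

With the dependence on the number of actions settled, we ask how far two other aspects of these results can be improved. They assume completeness for *every* $\theta$, and they allow the number of policy updates to grow with $d$.

The natural way to avoid so many updates is to build a policy cover one layer at a time. Section 1.1 of [GM24a] sets this approach aside, because its analysis truncates the MDP and truncation destroys completeness. Mhammedi, Rakhlin and Okolo [MRO26] isolate the same difficulty, the compounding of errors across layers, and overcome it for deterministic transitions. These are obstacles to particular proofs. To obtain a question about all algorithms we count *rounds*, where in each round the learner runs any number of arbitrary policies in parallel.

**Question 1.1.** When policies can be evaluated by linear regression, do $\mathrm{poly}(H)$ rounds and polynomially many episodes suffice for learning?

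For linear MDPs the answer is yes. Indeed $O(H)$ rounds suffice, under a reachability assumption [HCZ+22] and also without one [ZCL+25]. Under linear Bellman completeness, [QYW23] uses $\tilde O(dH)$ policy switches.

The lower bounds we know of do not answer Question 1.1. The bound of [HCZ+22] for arbitrary policies is only $\tilde\Omega(H)$ rounds. The $\Omega(dH)$ bounds of [HCZ+22, QYW23] require each deployed policy to be deterministic. The bound of [JPR24] is $\Omega(\log\log d)$ rounds, in a discounted query model under realizability alone.

#### 1.1.1 Main results

Our main result answers Question 1.1 negatively. Below, $B$ is the norm bound of [GM24a], recalled in Assumption 2.1.

**Theorem 1.1** (Informal version of Theorem 5.1). *Let $H$ be at least a large constant and let $H,K\le d^{1/48}$. Any $K$-round algorithm that finds a policy within $0.1$ of the best in $\Pi$, in every $\Pi$-complete MDP, needs $d^{\Omega(\log H)}$ episodes. This holds even if $B\le d^4$, $\log|\Pi|\le d$, the class $\Pi$ consists of linear policies and contains a nearly optimal policy, and linear Bellman completeness holds in a $1-1/d$ fraction of directions $\theta$.*

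The exponent $\log H$ is the right one.

**Theorem 1.2.** *In any $\Pi$-complete MDP with $H\ge2$, a policy within $\epsilon$ of the best in $\Pi$ can be found with probability $1-\delta$ using $H+1$ rounds and $(2Bd)^{O(\log H)}\epsilon^{-2}\log(2|\Pi|/\delta)$ episodes.*

So for every $K$ between $H+1$ and $d^{1/48}$, the optimal number of episodes is $d^{\Theta(\log H)}$. Compounding of errors is unavoidable, and it costs a polynomial factor each time the horizon doubles. The difficulty comes only from the limit on rounds: the hard MDPs can be learned with fewer than $d$ rounds of one episode each.

These two theorems are the contribution of the paper. To mark where the lower bound stops, we also prove the following.

**Proposition 1.3.** *If linear Bellman completeness holds in every direction, then an $\epsilon$-optimal policy can be found with probability $1-\delta$ using $H+1$ rounds and $\mathrm{poly}(d,H,B,\epsilon^{-1},\log\delta^{-1})$ episodes.*

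Thus the number of rounds in [GM24a] can be brought down to $H+1$, but not if the completeness assumption is also weakened to policy completeness. All three statements concern samples and rounds; we make no claim about running time. The hard MDPs have many actions: polynomially many in $d$ when $H$ and $K$ are constants, and at most $2^{d^{1/16}}$ in general.

**Proof idea of Theorem 1.1.** We hide a combination lock in the MDP. A lock is not linear in few features, and the errors of a linear approximation would leak the combination. We cancel these errors exactly, starting from a tiny piece of mean-zero noise and proceeding through $\Theta(\log H)$ scales. The cancellation fails only on an event of probability $d^{-\Omega(\log H)}$.

**Organization of the paper.** Section 2 contains preliminaries and Section 3 an informal overview. We construct the hard MDPs in Section 4 and prove the lower bound in Section 5. Section 6 proves the upper bounds, and Section 7 collects standard tools.

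## 2 Preliminaries

An MDP has state spaces $\mathcal X_1,\dots,\mathcal X_H$, a finite action set $\mathcal A$, transition kernels $P_h$, rewards $r_h(x,a)\in[0,1]$ and an initial distribution. We write $V(\pi)$ for the expected total reward of $\pi$. If $\sigma$ prescribes the first few steps and $\pi$ the following ones, then $\sigma\circ\pi$ is their concatenation. For a randomized $\pi$, the vector $\phi_h(x,\pi(x))$ is the average over its action. Set
$$m_h(\pi):=\mathbb E^\pi[\phi_h(x_h,a_h)].$$

### 2.1 The learning problem

The state spaces and features are known, and the rest of the MDP is unknown. In each round, a *$K$-round algorithm* chooses a list of policies based on the earlier rounds and observes one trajectory of each. After $K$ rounds it outputs a policy. All of these policies may be randomized and history-dependent.

### 2.2 Function approximation

We use the normalization of [GM24a] throughout, allowing the dimension to depend on the step.

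**Assumption 2.1** (Boundedness). The features take values in $\mathbb R^{d_h}$ with $d_h\le d$, and:

1. $\|\phi_h(x,a)\|_2\le1$ for all $h,x,a$.
2. If $|\langle\theta,\phi_h(x,a)\rangle|\le1$ for all $x,a$, then $\|\theta\|_2\le B$. In particular $B\geq 1$.
3. $r_h=\langle\theta^{\mathsf r}_h,\phi_h\rangle$ with $\|\theta_h^{\mathsf r}\|_2\le1$.

Following [GM24a], a function $G$ on $\mathcal X_h$, $h\ge2$, is *Bellman-linear* if $\mathbb E_{x'\sim P_{h-1}(x,a)}[G(x')]$ is a linear function of $\phi_{h-1}(x,a)$.

**Definition 2.1.** The MDP is *complete in direction $\theta$* at step $h$ if $x\mapsto\max_a\langle\theta,\phi_h(x,a)\rangle$ is Bellman-linear. It is *linear Bellman complete* if this holds for all $\theta$ and all $h\ge2$.

**Definition 2.2.** Let $\Pi=\Pi_1\times\dots\times\Pi_H$ be a known finite class of Markov policies. The MDP is *$\Pi$-complete* if $x\mapsto\phi_h(x,\pi_h(x))$ is Bellman-linear for all $h\ge2$ and $\pi_h\in\Pi_h$.

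A *linear policy* plays $\arg\max_a\langle\theta,\phi_h(x,a)\rangle$, breaking ties by a uniformly random direction. Lemma 4.3 of [GM24a] states that in a linear Bellman complete MDP, $x\mapsto\phi_h(x,\pi_h(x))$ is Bellman-linear for every linear policy $\pi_h$. By averaging, the same holds when $\theta$ is drawn at random.

**Lemma 2.2.** *Let $\pi=(\pi_{g+1},\dots,\pi_h)$, and suppose that each $\phi_k(\cdot,\pi_k(\cdot))$ is Bellman-linear. Then there is a matrix $L$ with $\|L\|\le B$ such that $m_h(\sigma\circ\pi)=L\,m_g(\sigma)$ for every policy $\sigma$ for the first $g$ steps.*

*Proof.* Composing the one-step maps gives $L$ with $\mathbb E^\pi[\phi_h\mid x_g,a_g]=L\phi_g(x_g,a_g)$. For a unit vector $v$, the function $\langle L^\top v,\phi_g\rangle$ is therefore bounded by 1, so $\|L^\top v\|_2\le B$. ∎

## 3 Technical overview

### 3.1 A lock that leaks

Actions are strings $b\in\{\pm1\}^R$, and one secret string $z$ is rewarded. Let $\tau(b)$ be the first position where $b$ differs from $z$. A learner who sees only $\tau$ gains about $\log N$ bits of $z$ from $N$ parallel guesses, so it needs many rounds. The progress argument is the one Nemirovski [Nem94] used for parallel optimization.

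We therefore want an MDP that reveals nothing but $\tau$. Completeness forces the expected transition to be linear in $d\ll2^R$ features. With so few features we can approximate the indicator of $\tau(b)=j$ by a linear *test* $t_j(b)$, with error $\gamma=1/\mathrm{poly}(d)$. For $j>\tau(b)$ this error depends on later bits of $z$, which the learner could then read off.

### 3.2 Cancelling the leak with tags

Completeness constrains only expectations, so mean-zero noise may depend on $b$ in any way. Take $C=d^{\Omega(1)}$ and an integer $J$. We add noise that almost always equals $C^{-J}$ in coordinate $\tau(b)$, and whose mean is restored by an event of probability $C^{1-J}$. A learner with far fewer than $C^{J-1}$ episodes never sees that event. It sees only a small exact record of $\tau(b)$, which we call a *tag*.

A tag of size $s$ says which tests are leaking. If $C\gamma\ll1$, it is large enough to cancel the leak of a test run at size $Cs$. The output of that test is a leak-free tag of size about $Cs$. After $J$ repetitions the tag has constant size and can pay the reward.

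Each tag is used only to cancel a quantity smaller than itself. So the linear dynamics do not amplify perturbations, and $B$ stays polynomial.

### 3.3 Why the exponent is $\log H$

Repeated tests multiply functions of $b$, which would blow up the dimension. We avoid this by making the learner enter its action again at each step. If it changes from $a$ to $b$, the state is multiplied by the inner product of two nearly orthogonal vectors $u_a,u_b$. This device comes from the lower bounds of [WAS21, WWK21].

A change of action can leave part of the state untagged, and that part would leak at the next test. But it is smaller by a factor of at least $C$, so a second recursive call can tag it. Two calls per scale give $H=\Theta(2^J)$, and hence $C^J=d^{\Omega(\log H)}$.

The algorithm of Theorem 1.2 mirrors this recursion. It halves the horizon and loses a polynomial factor at each level, in the manner of [Sav70, FS13].

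Completeness in most directions is an easy addition to the construction. We append a large copy of the action to the features, so that most $\theta$ have the same greedy action at every state.

## 4 The hard MDPs

### 4.1 Parameters and tests

Fix integers $C\ge200$, $23\le H\le C$, $1\le K\le C$ and $d\ge C^{48}$. Set
$$J=\Big\lfloor\log_2\frac{H+1}3\Big\rfloor\ge3,\qquad \kappa=\lceil J\log_2C\rceil,\qquad R=(K+1)H\kappa .$$
Since $\kappa\le\log_2^2C+1\le C/2$, we have $R\le C^3$. Choose a prime $q\in[4R^2C,\,8R^2C]$, and put
$$\gamma=R/q,\qquad\omega=R\gamma\le\frac1{4C}.$$

We use the polynomial designs of [NW94]. For $w\in\{\pm1\}^j$ with $0\le j\le R$, let $u_w\in\mathbb R^{\mathbb F_q\times\mathbb F_q}$ be $q^{-1/2}$ times the indicator of the graph of $X^j+\sum_{i\le j}w_iX^{i-1}$. Distinct polynomials of degree at most $R$ agree on at most $R$ points. Hence each $u_w$ is a unit vector, and $0\le\langle u_w,u_{w'}\rangle\le\gamma$ for $w\ne w'$.

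Let $\mathcal A=\{\pm1\}^R$, and fix a secret $z\in\mathcal A$. Define $\Delta_j(b)=\mathbb 1\{b_j\ne z_j\}$ for $j\le R$, and $\Delta_{R+1}(b)=1$. Let $\tau(b)$ be the least $j$ with $\Delta_j(b)=1$. For $j\in[R+1]$, the $j$th test is
$$t_j(b)=(1-\omega)\,\Delta_j(b)\,\langle u_{b_{<j}},u_{z_{<j}}\rangle .$$
It depends on $z$ only through $z_{\le j}$. Moreover,
$$t_j(b)=0\ \text{ for }j<\tau(b),\qquad t_{\tau(b)}(b)=1-\omega,\qquad 0\le t_j(b)\le\gamma\ \text{ for }j>\tau(b).\tag{1}$$
Also $\sum_jt_j(b)\le(1-\omega)(1+R\gamma)\le1$.

### 4.2 The dynamics

A *register vector* $s$ consists of frames $n=0,\dots,J$. Frame $n$ holds a pending amount $\rho_n\in\mathbb R$, tags $\beta_n\in\mathbb R^{R+1}$, and a record $\lambda_n\in\mathbb R$ of lost tags. Define the norm of $s$ and the *mass* of frame $n$ by
$$\|s\|=\sum_n\big(|\rho_n|+\|\beta_n\|_1+2|\lambda_n|\big),\qquad \mu_n=\rho_n+\sum_i\beta_{n,i}+\lambda_n/C .$$

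**Switch maps.** For $a,b\in\mathcal A$, the linear map $S(a,b)$ acts in two stages.

1. For each $n$ and each $i\le R$ with $a_i\ne b_i$, add $C\beta_{n,i}$ to $\lambda_n$ and set $\beta_{n,i}$ to zero.
2. Multiply all registers by $\langle u_a,u_b\rangle$.

Thus $S(b,b)$ is the identity. For a special symbol $\bot$, let $S(\bot,b)$ also be the identity.

**Instructions.** Given the current action $b$, there are three kinds of instruction.

- $\mathsf{Push}_n$: overwrite frame $n+1$ with $(\rho_{n+1},\beta_{n+1},\lambda_{n+1})=(\rho_n/C,0,0)$.
- $\mathsf{Pop}_n$: for $j\in[R+1]$, compute
$$v_j=t_j(b)\Big(\rho_n-\lambda_{n+1}-C\sum_{i<j}\Delta_i(b)\,\beta_{n+1,i}\Big).\tag{2}$$
Add $v$ to $\beta_n$, subtract $\sum_jv_j$ from $\rho_n$, and set frame $n+1$ to zero.
- $\mathsf{Leaf}_n$: draw $\zeta$, equal to $1$ with probability $1-p$ and to $1-1/p$ with probability $p:=C^{1-J}$. If $|\rho_n|\le C^{-J}$, add $\zeta\rho_n$ to $\beta_{n,\tau(b)}$. In either case, then set $\rho_n$ to zero.

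Note that $\mathbb E\zeta=0$. The instructions are arranged recursively:
$$\mathsf{Tag}(n,0)=\mathsf{Leaf}_n,\qquad \mathsf{Tag}(n,\ell)=\mathsf{Push}_n;\ \mathsf{Tag}(n+1,\ell-1);\ \mathsf{Pop}_n;\ \mathsf{Tag}(n,\ell-1).$$
The program $\mathsf{Tag}(0,J)$ has $3\cdot2^J-2\le H-1$ instructions. We pad it at the end with identity instructions to length $H-1$.

**The MDP $M_z$.** A state in $\mathcal X_h$ is a pair $(a,s)$ with $\|s\|\le(1+1/C)^{h-1}$. Here $a=\bot$ if $h=1$, and $a\in\mathcal A$ otherwise. The initial state has $\rho_0=1$ and all other registers zero.

At step $h<H$, action $b$ in state $(a,s)$ leads to $(b,s')$, where $s'$ results from applying the $h$th instruction to
$$y:=S(a,b)\,s.$$
The only nonzero reward is
$$r_H=\tfrac12+\tfrac16\,\beta_{0,R+1}.$$

**Lemma 4.1.** *The transitions map $\mathcal X_h$ into $\mathcal X_{h+1}$, and $r_H\in[0,1]$.*

*Proof.* For distinct $a,b\in\mathcal A$, the map $S(a,b)$ has norm at most $2C\gamma\le1$. The instruction $\mathsf{Push}_n$ has norm at most $1+1/C$. The instruction $\mathsf{Leaf}_n$ increases the norm by at most $C^{-J}/p=1/C$.

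For $\mathsf{Pop}_n$, write $v=\rho_n t(b)-v'$. If $\Delta_i(b)=1$ and $j>i$, then $j>\tau(b)$, so $t_j(b)\le\gamma$. Hence
$$\|v'\|_1\le|\lambda_{n+1}|+CR\gamma\|\beta_{n+1}\|_1\le|\lambda_{n+1}|+\tfrac14\|\beta_{n+1}\|_1 .$$
Since $t(b)\ge0$ and $\sum_jt_j(b)\le1$, the quantity $|\rho_n|+\|\beta_n\|_1$ grows by at most $2\|v'\|_1$. Clearing frame $n+1$ removes at least this much, so $\mathsf{Pop}_n$ does not increase the norm.

Finally, $(1+1/C)^{H-1}<3$, which gives $r_H\in[0,1]$. ∎

### 4.3 Features and completeness

Define
$$U(b)=u_b\otimes\big(u_{b_{<1}},\dots,u_{b_{<R+1}}\big)\otimes(1,b)^{\otimes3}.$$
For $h<H$, consider the vectors $U(b)\otimes S(a,b)s$ with $(a,s)\in\mathcal X_h$ and $b\in\mathcal A$. Their ambient dimension is
$$q^4(R+1)^4(J+1)(R+3)\le 2^{17}C^{44}\le C^{47}.$$
They form a compact symmetric set that does not depend on $z$. By Lemma 7.1, we can choose linear coordinates on their span in which their convex hull lies between the Euclidean balls of radii $d^{-1/2}$ and $1$. Let $\psi_h((a,s),b)$ denote these coordinates. The features are
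$$\phi_h(x,b)=\frac{\big(1,\ b,\ d^{-3}\psi_h(x,b)\big)}{\sqrt{R+2}}\quad(h<H),\qquad \phi_H(x,b)=\frac{(1,\ \beta_{0,R+1}/3)}{\sqrt2}.$$
Let $\Pi_h$ consist of the $2^R$ policies that play a fixed action in every state.

**Lemma 4.2.** *Each $M_z$ satisfies Assumption 2.1 with $B\le d^4$ and is $\Pi$-complete. Every policy in $\Pi_h$ is greedy for some $\theta$. At each step $h\geq2$, $M_z$ is complete in a set of directions of spherical measure at least $1-1/d$.*

*Proof.* **Boundedness.** The features have norm at most 1, and $\theta_H^{\mathsf r}=(1,1)/\sqrt2$.

Let $h<H$, and suppose that $\theta=(\theta_0,\theta_1,\theta_2)$ gives a function bounded by 1. Comparing the states $(a,s)$ and $(a,-s)$ shows that $|\theta_0+\langle\theta_1,b\rangle|$ and $d^{-3}|\langle\theta_2,\psi_h\rangle|$ are both always at most $\sqrt{R+2}$. Therefore
$$\|\theta\|_2\le\sqrt{R+2}\,(1+d^{3.5})\le d^4.$$
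At step $H$, states with $\beta_{0,R+1}=\pm1$ give $\|\theta\|_2\le3\sqrt2$.

**Policy completeness.** Let $\mathcal U$ be the span of the coordinates of $U$, viewed as functions of $b$. It contains each product of a linear function of $u_b$, a linear function of some $u_{b_{<j}}$, and a polynomial in $b$ of degree at most 3. The first two factors may be constants, because the coordinates of every $u_w$ sum to $\sqrt q$. If a matrix $Z(b)$ has all its entries in $\mathcal U$, then $Z(b)y$ is a fixed linear function of $U(b)\otimes y$, and hence of $\phi_h(x,b)$.

Since $\mathbb E\zeta=0$, we have $\mathbb E[s'\mid x,b]=I_h(b)\,y$ for a matrix $I_h(b)$. Its entries are linear combinations of $1$, $t_j(b)$ and $t_j(b)\Delta_i(b)$. For a fixed $b'$, each entry of $S(b,b')$ is $\langle u_b,u_{b'}\rangle$ times an affine function of $b$. So both $I_h(b)$ and $S(b,b')I_h(b)$ have their entries in $\mathcal U$.

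The first fact shows that $\phi_H$ is Bellman-linear. For $h+1<H$, the second shows that
$$\mathbb E\big[U(b')\otimes S(b,b')s'\ \big|\ x,b\big]=U(b')\otimes S(b,b')I_h(b)\,y$$
is linear in $\phi_h(x,b)$. The remaining coordinates of $\phi_{h+1}(\cdot,b')$ are constant, and $\phi_h$ has a constant coordinate. Thus $M_z$ is $\Pi$-complete.

**Most directions.** At step $H$ the features do not depend on the action. So every policy is greedy there, and every direction is complete.

For $h<H$, consider the open cone
$$\Theta_h=\{\theta:\ \min_i|\theta_{1,i}|>d^{-3}\|\theta_2\|_2\}.$$
Let $\theta\in\Theta_h$. Changing the action away from $\operatorname{sign}(\theta_1)$ loses at least $2\min_i|\theta_{1,i}|$ in the second block, and gains at most $2d^{-3}\|\theta_2\|_2$ in the third. So the greedy action is $\operatorname{sign}(\theta_1)$ in every state. Every policy in $\Pi_h$ arises in this way, and completeness in direction $\theta$ follows from $\Pi$-completeness.

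A standard Gaussian $\theta$ lies outside $\Theta_h$ with probability at most $R\,d^{-3}\,\mathbb E\|\theta_2\|_2\le1/d$. ∎

## 5 The lower bound

**Theorem 5.1.** *Let the parameters be as in Section 4.1. The MDPs $M_z$ share their states, features and policy class, have the properties in Lemma 4.2, and satisfy the following.*

1. *The class $\Pi$ contains a policy that is $(2/C)$-optimal among all policies.*
2. *For every $K$-round algorithm using at most $C^{J-3}$ episodes there is a $z$ such that, in $M_z$, its output $\hat\pi$ satisfies $V(\hat\pi)<\max_{\pi\in\Pi}V(\pi)-0.1$ with probability at least $0.8$.*

Taking $C=\lfloor d^{1/48}\rfloor$ gives Theorem 1.1, since $J\ge\log_2H-3$ and $\log|\Pi|\le HR\le d$.

### 5.1 Clean episodes

Call an episode *clean* if every $\zeta$ drawn in it equals 1. Under any policy, an episode fails to be clean with probability at most $Hp\le C^{2-J}\le1/C$.

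Call the registers *valid* if they are nonnegative and every index $i$ with some $\beta_{n,i}>0$ satisfies:

- (a) $\Delta_i(b)=1$ for the most recent action $b$;
- (b) $i\le\tau(b')$ for some action $b'$ played so far in the episode.

Switch maps preserve validity, because they erase tag $i$ whenever bit $i$ of the action changes. They multiply all $\rho_n$ and $\mu_n$ by a common factor. This factor is 1 if the action is unchanged and at most $\gamma$ otherwise.

**Lemma 5.2.** *In a clean episode, suppose that a block $\mathsf{Tag}(n,\ell)$ starts with valid registers and $\rho_n\le C^{\ell-J}$. Then:*

1. *The registers stay valid throughout the block, and it ends with $\rho_n=0$.*
2. *Its instructions do not change $\mu_n$, $\lambda_n$, or any frame with index less than $n$.*
3. *At every $\mathsf{Pop}_k$ in the block,*
$$v_j=C\,t_j(b)\sum_{i\ge j}\beta_{k+1,i}\quad\text{for all }j,\qquad v_{\tau(b)}=(1-\omega)(\rho_k-\lambda_{k+1}).\tag{3}$$

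*Proof.* We use induction on $\ell$. If $\ell=0$, then $\rho_n\le C^{-J}$ and $\zeta=1$. So $\mathsf{Leaf}_n$ moves all of $\rho_n$ to $\beta_{n,\tau(b)}$, and the claims hold.

Let $\ell\ge1$. After $\mathsf{Push}_n$ we have $\rho_{n+1}\le C^{\ell-1-J}$ and $\rho_n=C\mu_{n+1}$. The inductive hypothesis applies to $\mathsf{Tag}(n+1,\ell-1)$. Its instructions change neither side of the equation $\rho_n=C\mu_{n+1}$, and switch maps scale both sides equally. It ends with $\rho_{n+1}=0$. So when $\mathsf{Pop}_n$ is applied,
$$\rho_n=C\sum_i\beta_{n+1,i}+\lambda_{n+1}.\tag{4}$$

By (a), we have $\Delta_i(b)\beta_{n+1,i}=\beta_{n+1,i}$ for all $i$. Substituting (4) into (2) now gives the first identity in (3). Condition (a) also implies that every nonzero tag has index $i\ge\tau(b)$. Together with (1) and (4), this gives the second identity.

It follows that $v\ge0$ and $\sum_jv_j\le C\sum_i\beta_{n+1,i}\le\rho_n$. If $v_j>0$, then $\Delta_j(b)=1$ and $j$ is at most the index of an existing tag. So $\mathsf{Pop}_n$ preserves validity. It also preserves $\mu_n$ and $\lambda_n$.

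We now bound the new value of $\rho_n$, considering two cases.

**Case 1.** The action has not changed since $\mathsf{Push}_n$. Then $\lambda_{n+1}=0$, and by (3) the new value is at most $\omega\,C^{\ell-J}$.

**Case 2.** The action has changed. Then $\rho_n$ was already at most $\gamma\,C^{\ell-J}$, and $\mathsf{Pop}_n$ does not increase it.

In both cases the new value is at most $C^{\ell-1-J}$. The inductive hypothesis therefore applies to the final block $\mathsf{Tag}(n,\ell-1)$, which completes the proof. ∎

The lemma applies to the whole program $\mathsf{Tag}(0,J)$. Its key consequence is that clean episodes leak nothing beyond the first mismatch.

**Corollary 5.3.** *Let $k\le R$, and suppose that every action played so far in a clean episode has $\tau\le k$. Then the states seen so far are determined by these actions and $z_{\le k}$, and they have $\beta_{0,R+1}=0$.*

*Proof.* For these actions, $\tau$ is determined by $z_{\le k}$. By (b), all tags with index greater than $k$ vanish. Switch maps and $\mathsf{Push}$ do not involve $z$, and $\mathsf{Leaf}$ involves it only through $\tau(b)$. By (3), $\mathsf{Pop}$ has $v_j=0$ for $j>k$. Its other entries involve $z$ only through the tests $t_j$ with $j\le k$, which depend on $z_{\le k}$ alone. ∎

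### 5.2 Proof of Theorem 5.1

**Step 1: the optimal value.** In every clean episode, $\beta_{0,R+1}\le\mu_0\le1$. So every policy has value at most $\frac23+\frac1{3C}$.

Consider the policy that always plays $z$. In a clean episode, (3) shows that its first $\mathsf{Pop}_0$ adds $1-\omega$ to $\beta_{0,R+1}$, and this register never decreases afterwards. The value of this policy is thus at least
$$\Big(1-\frac1C\Big)\Big(\frac23-\frac\omega6\Big)\ge\frac23-\frac1C>0.66 .$$
This proves the first claim.

**Step 2: reduction to clean episodes.** Draw $z$ uniformly at random. After the $K$ rounds, add one more round consisting of a single episode of $\hat\pi$. There are at most $2C^{J-3}$ episodes in total. The probability that one of them is not clean is at most $2C^{J-3}\cdot C^{2-J}=2/C$.

At this cost in probability, we may analyze the process in which every $\zeta$ equals 1. Fix all randomness of the algorithm and of its policies.

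**Step 3: bounding progress.** Divide the process into $(K+1)H$ stages. In each stage, all episodes of one round take one step. Let $G_k$ be the event that every action in the first $k$ stages has $\tau\le k\kappa$.

By Corollary 5.3 and induction on $k$, the prefix $z_{\le k\kappa}$ determines whether $G_k$ holds. When $G_k$ holds, this prefix also determines the history through stage $k$, and hence the actions of stage $k+1$. Each of those actions has $\tau>(k+1)\kappa$ only if it matches the next $\kappa$ bits of $z$, which are still uniform.

There are at most $2HC^{J-3}$ actions in the whole process. So $G_{(K+1)H}$ fails with probability at most
$$2HC^{J-3}\,2^{-\kappa}\le2/C^2.$$
When it holds, every action has $\tau\le R$, and the last episode has reward exactly $1/2$ by Corollary 5.3.

**Step 4: wrapping up.** For some $z$, the last episode has reward different from $1/2$ with probability at most $2/C+2/C^2\le0.02$. By Markov's inequality, with probability at least $0.8$ the output $\hat\pi$ is such that this conditional probability is at most $0.1$. For such an output $V(\hat\pi)\le0.55$. Comparing with Step 1 proves the second claim. ∎

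With more rounds, $M_z$ is easy. Under a constant action $b$, the first $\mathsf{Leaf}$ instruction writes a nonzero number in position $\tau(b)$. Flipping that bit and repeating finds $z$ in at most $R+1$ episodes.

## 6 The algorithms

In this section $\|\cdot\|$ is the Euclidean norm for vectors. We repeatedly use the *spanners* of Lemma 7.2. By Hoeffding's inequality, $O(d\alpha^{-2}\log(2d/\delta))$ samples estimate the mean of a random vector in the unit ball to within $\alpha$, with probability $1-\delta$.

### 6.1 Divide and conquer

*Proof of Theorem 1.2.* We define a procedure $\mathsf{Est}(\sigma,g,k)$, where $\sigma$ is a policy for the first $g$ steps. It estimates $m_h(\sigma\circ\pi)$ for all $\pi\in\Pi_{g+1}\times\dots\times\Pi_{g+k}$ and all $g<h\le g+k$.

If $k=1$, it runs $\sigma$ repeatedly in one round. For each $\pi\in\Pi_{g+1}$ it returns the empirical mean of $\phi_{g+1}(x_{g+1},\pi(x_{g+1}))$.

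If $k\ge2$, let $k'=\lceil k/2\rceil$ and proceed as follows.

1. Run $\mathsf{Est}(\sigma,g,k')$. This gives the estimates for $h\le g+k'$.
2. Choose a spanner $\chi_1,\dots,\chi_d$ for the estimates at step $g+k'$, with coefficients $c_i(\pi')$.
3. Run $\mathsf{Est}(\sigma\circ\chi_i,\ g+k',\ k-k')$ for all $i$ in parallel.
4. For $h>g+k'$, return $\hat m_h(\sigma\circ\pi'\circ\pi''):=\sum_ic_i(\pi')\,\hat m_h(\sigma\circ\chi_i\circ\pi'')$.

By induction the procedure uses $k$ rounds. Suppose that the recursive calls have error at most $\eta$. By Lemma 7.2,
$$\Big\|m_{g+k'}(\sigma\circ\pi')-\sum_ic_i(\pi')\,m_{g+k'}(\sigma\circ\chi_i)\Big\|\le(d+1)\eta .$$
Apply the matrix of Lemma 2.2 for $\pi''$. The estimate in line 4 then has error at most $B(d+1)\eta+d\eta\le3Bd\,\eta$.

Let $j=\lceil\log_2H\rceil$. The call $\mathsf{Est}(\emptyset,0,H)$ makes at most $(d+1)^j$ base calls. If each has error at most $\alpha$, the final error is at most $(3Bd)^j\alpha$. Take
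$$\alpha=\frac{\epsilon}{6dH(3Bd)^j},$$
use a union bound over the base calls and policies, and finish with one round of Lemma 7.3. This gives the stated number of episodes. ∎

### 6.2 Completeness in every direction

Full completeness lets us truncate the *policies* instead of the MDP. We use the perturbed linear policies of [GM24a, GM24b], with large noise in the unexplored directions.

Fix a step $h$ and a positive definite matrix $D$. Let $\pi_{\theta,D}$ be greedy for $\theta+D^{-1}\xi$, where $\xi$ is a fresh standard Gaussian vector. Write
$$F_x(\theta)=\max_a\langle\theta,\phi_h(x,a)\rangle,\qquad f_x(\theta)=\phi_h(x,\pi_{\theta,D}(x)).$$

**Lemma 6.1.** *For all $x$ and $\theta$,*
$$\|D^{-1}(f_x(\theta)-f_x(0))\|\le\|\theta\|,\qquad 0\le F_x(\theta)-\langle\theta,f_x(\theta)\rangle\le\mathbb E\,F_x(D^{-1}\xi).$$

*Proof.* We have $f_x(\theta)=\mathbb E\,\nabla F_x(\theta+D^{-1}\xi)$. Gaussian integration by parts gives
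$$D^{-1}f_x(\theta)=\mathbb E\big[\xi\,F_x(\theta+D^{-1}\xi)\big].$$
The first bound follows because $F_x$ is 1-Lipschitz.

For the second, let $a^\star$ be greedy for $\theta$. The chosen action loses at most $F_x(D^{-1}\xi)-\langle D^{-1}\xi,\phi_h(x,a^\star)\rangle$ against $a^\star$. Take expectations. ∎

*Proof of Proposition 1.3.* Let $W=BH$, $\Gamma=8d^2H/\epsilon$ and $\Lambda=2dH\Gamma W$. Let $\alpha$ be an accuracy chosen at the end. Let $\mathcal N\ni0$ be an $\alpha$-net of the ball of radius $W$, with $\log|\mathcal N|=O(d\log(W/\alpha))$.

Round $h\le H$ runs each policy in a set $\Psi_{h-1}$ of at most $3dH$ policies for the first $h-1$ steps. Initially $\Psi_0$ contains only the empty policy. We use separate samples for Steps 1 and 3, and we condition on all empirical means being $\alpha$-accurate. Polynomially many episodes ensure this.

**Step 1: choosing the noise.** For $\sigma\in\Psi_{h-1}$ and $\theta\in\mathcal N$, estimate $m_h$ for the policy that follows $\sigma$ and is then greedy for $\theta$. Choose a spanner $\chi_{h,1},\dots,\chi_{h,d}$ of these policies, with estimates $\hat v_1,\dots,\hat v_d$. Set
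$$D_h=\Gamma\Big(\sum_i\hat v_i\hat v_i^\top+\alpha^2I\Big)^{1/2},\qquad\Pi_h=\{\pi_{\theta,D_h}:\theta\in\mathcal N\}.$$

For any vector $w$, a net point near $w/\|w\|$ shows that $\mathbb E^\sigma F_{x_h}(w)\le\sum_i|\langle w,\hat v_i\rangle|+3\alpha\|w\|$. We have $\|D_h^{-1}\hat v_i\|\le1/\Gamma$ and $\|D_h^{-1}\|\le1/(\Gamma\alpha)$. Therefore
$$\mathbb E^\sigma\,\mathbb E_\xi\,F_{x_h}(D_h^{-1}\xi)\le4d/\Gamma\qquad\text{for all }\sigma\in\Psi_{h-1}.\tag{5}$$

**Step 2: a crude cover.** Call $\pi_{0,D_g}$ the default policy at step $g$. Let $\mathcal C_h$ consist of the all-default policy and the policies $\chi_{g,i}$, $g\le h$, continued by defaults through step $h$.

Let $\pi\in\Pi_1\times\dots\times\Pi_h$. Let $y_g$ be the change in $m_g$ when step $g$ of $\pi$ replaces the default, with the earlier steps following $\pi$. Lemma 6.1 gives $\|D_g^{-1}y_g\|\le W$. By the definition of $D_g$, the vector $y_g$ is then within $2d\Gamma W\alpha$ of some $\sum_ic_i\,m_g(\chi_{g,i})$ with $\|c\|_1\le d\Gamma W$.

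Propagate each $y_g$ through the later defaults using Lemma 2.2, and telescope over $g$. This gives
$$\Big\|m_h(\pi)-\sum_{\chi\in\mathcal C_h}c_\chi m_h(\chi)\Big\|\le B\Lambda\alpha\quad\text{for some $c$ with }\|c\|_1\le\Lambda.\tag{6}$$

**Step 3: estimation.** Round $h$ also estimates $m_{h-1}(\sigma)$ and $m_h(\sigma\circ\pi_h)$ for all $\sigma\in\Psi_{h-1}$ and $\pi_h\in\Pi_h$. We will have $\mathcal C_g\subseteq\Psi_g$ for all $g$.

To estimate a coordinate of $m_h(\pi)$, let $w_h$ be the corresponding unit vector. Find $w_1,\dots,w_{h-1}$ of norm at most $B$ such that
$$\big|\langle w_g,\hat m_g(\chi)\rangle-\langle w_{g+1},\hat m_{g+1}(\chi\circ\pi_{g+1})\rangle\big|\le2B\alpha\qquad(g<h,\ \chi\in\mathcal C_g).$$
The true backups are feasible by Lemma 2.2. Output $\langle w_1,\hat m_1(\pi_1)\rangle$.

Let $L_g$ be the one-step matrix of $\pi_{g+1}$. The residual $w_g-L_g^\top w_{g+1}$ has norm at most $2B^2$. Its inner product with each $m_g(\chi)$, $\chi\in\mathcal C_g$, is at most $4B\alpha$ in absolute value. By (6), its inner product with $m_g(\pi)$ is at most $6B^3\Lambda\alpha$ in absolute value.

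Telescoping over $g$, we estimate every $m_h(\pi)$ to within $\eta:=7dHB^3\Lambda\alpha$. Let $\Psi_h$ be $\mathcal C_h$ together with a spanner for these estimates.

**Step 4: truncation loses little.** Linear Bellman completeness gives $Q_h^\star=\langle w_h^\star,\phi_h\rangle$ with $\|w_h^\star\|\le W$. Choose $\theta_h\in\mathcal N$ within $\alpha$ of $w^\star_h$, and let $\tilde\pi_h=\pi_{\theta_h,D_h}$. Define
$$\ell_h(x)=F_x(\theta_h)-\langle\theta_h,f_x(\theta_h)\rangle\in[0,2W].$$
For $h\ge2$ this function is Bellman-linear, with a coefficient vector of norm at most $2WB$.

By Lemma 6.1 and (5), the mean of $\ell_h$ under each policy in $\Psi_{h-1}$ is at most $4d/\Gamma$. Expanding $m_{h-1}(\tilde\pi)$ in the spanner gives
$$\mathbb E^{\tilde\pi}\ell_h(x_h)\le4d^2/\Gamma+4dWB\eta .$$
For $h=1$ this bound follows from (5) directly.

Since $V_h^\star(x)-Q_h^\star(x,\tilde\pi_h(x))\le\ell_h(x)+2\alpha$, Lemma 7.4 shows that $\tilde\pi$ is suboptimal by at most $\epsilon/2+H(4dWB\eta+2\alpha)$. One more round of Lemma 7.3 returns a policy within $6dH\eta$ of the best in $\Pi_1\times\dots\times\Pi_H$. An inverse-polynomial choice of $\alpha$ makes the total at most $\epsilon$. ∎

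## 7 Useful lemmas

**Lemma 7.1** ([Joh48]). *Every origin-symmetric convex body in $\mathbb R^k$ has an invertible linear image that contains the Euclidean ball of radius $k^{-1/2}$ and is contained in the unit ball.*

**Lemma 7.2** (Barycentric spanners [AK08]). *For any finite family of vectors $\hat m(\pi)$ of dimension at most $d$, there are indices $\chi_1,\dots,\chi_d$ such that every $\hat m(\pi)$ equals $\sum_ic_i(\pi)\hat m(\chi_i)$ with $|c_i(\pi)|\le1$. Consequently, if $\|\hat m(\pi)-m(\pi)\|_2\le\eta$ for all $\pi$, then*
$$\Big\|m(\pi)-\sum_ic_i(\pi)m(\chi_i)\Big\|_2\le(d+1)\eta.$$

**Lemma 7.3.** *Suppose that $m_h(\pi)$ has been estimated to within $\eta$ for every $h$ and every $\pi$ in a finite class. Then one round of $O(dH\eta^{-2}\log(2dH/\delta))$ episodes finds, with probability $1-\delta$, a policy within $6dH\eta$ of the best in the class.*

*Proof.* For each $h$, run a spanner for the estimates at step $h$, and estimate the mean step-$h$ reward of each of its policies to within $\eta$. Combine these using the spanner coefficients. Since $\|\theta_h^{\mathsf r}\|_2\le1$, this estimates the mean step-$h$ reward of every policy to within $(2d+1)\eta\le 3d\eta$. Return a policy with the largest estimated total. ∎

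**Lemma 7.4** (Performance difference lemma [KL02]). *For an optimal policy $\pi^\star$ and any policy $\pi$,*
$$V(\pi^\star)-V(\pi)=\sum_h\mathbb E^\pi\big[V_h^\star(x_h)-Q_h^\star(x_h,a_h)\big].$$
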